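# The Computation Cost of Finding Subgraph Instances in One Round of Map-Reduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much total work is needed to detect or enumerate the instances of a sample graph, or of any full conjunctive query, in one round of map-reduce. Afrati, Fotakis, and Ullman convert serial algorithms to one-round algorithms by hashing nodes into buckets, and they give a sufficient condition for the conversion to preserve work. We prove converses that use no complexity hypothesis. In our model a mapper sees one tuple, no false answer is ever reported, and both serial and parallel algorithms may consult an input-independent table of polynomial size.

First, if an algorithm fixes in advance which reducer is responsible for each potential instance, then bucket hashing matches it simultaneously in average reducer size, communication, and work, up to polylogarithmic factors. Second, we allow arbitrary reducers. Consider a connected sample graph with $p\ge3$ nodes and optimal serial exponent $\beta$ that has distinctly labeled edges or is a core, such as a clique or an odd cycle. With reducers of size $\tilde O(m^\gamma)$, $0<\gamma<1$, on data graphs of $m$ edges and degree at most $m^{(1+\gamma)/2}$, the optimal one-round exponent is exactly $(1-\gamma)p/2+\gamma\beta$. For these sample graphs, one round therefore costs polynomially more than serial computation: always for detection, and for enumeration whenever the graph is not a clique. Finally, we show that triangle counting with small reducers can beat the bucket conversion if reducers may cancel each other's outputs.

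## 1 Introduction

We study the total computation, or *work*, needed to find the instances of a fixed sample graph $S$ in a large data graph with one round of map-reduce. The standard method, analyzed by Afrati, Fotakis, and Ullman [2], hashes the $n$ nodes into $b$ buckets and uses a reducer for each choice of buckets for the $p$ nodes of $S$. Each reducer runs a serial algorithm on about $n/b$ nodes and $m/b^2$ of the $m$ edges. If that algorithm takes time $n^\alpha m^\beta$, the work is $b^{p-\alpha-2\beta}$ times the serial time. They call an algorithm *convertible* when nothing is lost, observe that $\alpha+2\beta\ge p$ suffices, and ask how far the notion extends.

When the condition fails, this calculation shows only that one particular conversion is wasteful. A different mapping scheme, with reducers designed for it, might do better. No superlinear lower bound on serial time is known for these problems, so we cannot rule this out by bounding each reducer separately. Instead we run the conversion backward, and extract from a one-round algorithm a serial algorithm that pays for only a small fraction of its reducers.

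### 1.1 Applications

The worst-case optimal enumeration algorithms of [2] satisfy the condition above. Faster methods usually do not. These include output-sensitive algorithms and detection by fast matrix multiplication [7, 24]. Our results say how much of their advantage survives in one round.

The results also apply in the other direction. A one-round algorithm that improves the exponent of the bucket conversion, under the same balance guarantee, gives a faster serial algorithm.

### 1.2 Measures of Complexity

We use the following model throughout.

1. *Tasks.* In *enumeration*, each instance must be output with probability at least $2/3$. In *detection*, if an instance exists, the algorithm must say "yes" with probability at least $2/3$. In one round, some reducer must do so. We use the word *report* for both actions. No false report is ever allowed.

2. *One round.* A mapper sees one tuple and the name of its relation, and computes in polynomial time a set of $O(\log m)$-bit keys. The reducer for key $j$ receives the sorted list of tuples that produced $j$. It has private random bits, and it is not run if its list is empty.

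3. *Cost.* Work is the number of key-tuple pairs plus the total word-RAM time of the reducers. For a serial algorithm, work is running time. An algorithm has *cost* $(W,D)$ on a class of inputs if its expected work on every input $G$ of the class is at most $W+D\cdot\mathrm{out}(G)$. Here $\mathrm{out}(G)$ is the number of instances. For detection, $D=0$.

4. *Tables.* Every algorithm, serial or not, may consult a read-only *table* of polynomial size. It is generated free of charge, in randomized expected polynomial time, from the size parameters alone.

A shared random hash function is an example of a table. Our reductions use tables in an essential way, so serial complexity always means complexity in this model. The query is fixed, and $\tilde O$ hides factors polylogarithmic in the size parameters.

### 1.3 Outline of the Paper and Contributions

Section 2 explains the idea for triangles. Section 3 gives the procedure that extracts a serial algorithm.

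Section 4 treats algorithms that fix in advance which reducer must report each potential instance. We show that for every full conjunctive query, the Shares algorithm of [3], with suitable serial algorithms at its reducers, is optimal in this class up to polylogarithmic factors (Theorem 4.1). The mapping scheme, the relation sizes, and the skew are unrestricted. Reducer size is measured on random data, and work is measured in the worst case.

Section 5 lets the reducers decide from their input what to report. We show that among algorithms whose reducers stay as small as those of Shares on skew-free data, the optimal work is the number of Shares reducers times the optimal serial time for one of them (Theorem 5.1).

Section 6 derives the formula $(1-\gamma)p/2+\gamma\beta$ under the conditions stated in the abstract (Theorem 6.1). At the level of exponents, the condition $2\beta\ge p$ of [2] is thus necessary for every mapping scheme with that balance guarantee. We then show that the condition fails for almost all the problems in question (Theorem 6.2).

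Section 7 turns to counting, where the outputs of the reducers are added. From a serial $O(n^\theta)$ algorithm for counting triangles, $2<\theta\le3$, we obtain a one-round algorithm with reducer size $O(q)$, for $q\le n^{1/20}$, and work $\tilde O(n^3/q^{1/\theta})$. The bucket conversion needs $n^3/q^{(3-\theta)/2}$.

### 1.4 Related Work

Suri and Vassilvitskii [21] gave a work-preserving one-round algorithm for triangles, and [2] extended it to all sample graphs.

Later lower bounds concern communication. Afrati et al. [1] bound the replication of mapping schemas. Beame, Koutris, and Suciu [9, 10, 16] determine the one-round load for skew-free data and for data with known heavy hitters. See [15] for recent work on several rounds. These bounds treat computation at the reducers as free.

Wu and Suciu [23] observe that Shares duplicates work, and they choose shares by a cost model that accounts for it. Lingas [17] relates local computation to serial complexity for protocols with few rounds. Björklund and Kaski [11] parallelize algebraic counting algorithms without loss when every node may read the entire input.

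We know of no earlier result that determines one-round work in terms of an unknown serial complexity. A statement of this kind remains valid when a hardness hypothesis fails, as has recently been announced for 3SUM and APSP [4]. The tools we borrow are credited where they are used.

## 2 Triangles and the Blow-Up

Let $T(q)$ be the serial time for finding triangles among $q$ edges, and let $b=\sqrt{m/q}$. Bucket hashing has work about $b^3T(q)$.

For the converse, take a graph with $q$ edges. Replace each node by $b$ copies with random names, and each edge by a complete bipartite graph. The result has $m$ edges, and each triangle has become $b^3$ triangles. Suppose these are reported by about $b^3$ *different* reducers. Then we can run a random $1/b^3$ fraction of the reducers and still find the original triangle. A one-round algorithm with work $W$ would therefore give $T(q)=\tilde O(W/b^3)$.

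Two things can go wrong.

1. A reducer may receive an arbitrary set of potential edges, such as the monochromatic edges of a coloring [18], so it may hold many copies of one triangle.
2. A reducer that holds a triangle need not report it. In detection, one reducer could answer for all $b^3$ copies.

Section 4 fits the blow-up to the mapping scheme. Section 5 uses balance to limit the copies at each reducer, and then thins the blow-up until many reducers each see what they would see if their copy were the only one.

**Example 2.1.** Let $q=\sqrt m$, and let degrees be at most $m^{3/4}$. A one-round triangle-detection algorithm with work $m^{1.4}$ would not contradict the communication bound $m^{1.25}$ of [1]. Running all its reducers would give a serial exponent of $1.4$. By Theorem 6.1, it would in fact give a serial exponent of at most $1.3$.

## 3 Extracting a Serial Algorithm

### 3.1 Sample Graphs and Conjunctive Queries

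A full conjunctive query has variables $V=\{1,\dots,p\}$ and $\ell\ge2$ subgoals, each with its own relation. We write $e$ both for a subgoal and for its nonempty set of variables. Every variable occurs in some subgoal.

A database $G$ consists of relations $R_e\subseteq[N]^e$. An *instance* is an $x\in[N]^V$ whose restriction $x_e$ lies in $R_e$ for every $e$. We say that $G$ has *size* $(m_e)$ if $|R_e|\le m_e$ for all $e$, where $m_e\le N^{|e|}$. Let $|G|$ be its number of tuples, and let $m=\max_e m_e$. We assume that $N$ is a power of two with $N\le m^{O(1)}$, and we put $L=1+\log_2N$.

A *labeled sample graph* is the query with one binary subgoal for each edge of $S$. Unlabeled graphs are treated in Section 6.

A vector of *shares* $t=(t_v)$ consists of powers of two not exceeding $N$. For $K\subseteq V$, write $t_K=\prod_{v\in K}t_v$. A *Shares algorithm* [3] uses bucket functions $h_v:[N]\to[t_v]$ and has one key, or *cell*, for each $c\in\prod_v[t_v]$. A tuple $a\in R_e$ goes to all cells with $c_v=h_v(a_v)$ for $v\in e$. Each reducer solves the problem on its own tuples.

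Following [10], a database is *$t$-skew-free* if, for every $e$ and every $K\subseteq e$, each combination of values on $K$ occurs in at most $m_e/t_K$ tuples of $R_e$. The case $K=\emptyset$ is the size bound. Deleting tuples preserves this property.

### 3.2 The Sampling Procedure

Let $\mathcal A$ be a one-round algorithm for size $(m_e)$, and let $u$ be a vector of shares. Call a database *$u$-small* if it has size $(m_e/u_e)$ and the values of each variable $v$ lie in $[N/u_v]$.

Take bijections $f_v:[N/u_v]\times[u_v]\to[N]$. The *lifts* of a tuple $a$ on a set $K$ of variables are the $u_K$ tuples $(f_v(a_v,i_v))_{v\in K}$, with $i_v\in[u_v]$. The *blow-up* $\hat G$ consists of all lifts of the tuples of $G$.

**Algorithm Sample$(u,\pi)$.** The table contains the following independent choices.

1. A table $\sigma$ for $\mathcal A$.
2. Uniformly random bijections $f_v$.
3. A set of *retained* tuples, which contains each tuple of each $[N]^e$ independently with probability $\pi$.
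4. A set $J$, which contains each key independently with probability $1/u_V$.

For each possible tuple $a$ of each relation of a $u$-small database, the table also lists the pairs $(j,\hat a)$ such that $\hat a$ is a retained lift of $a$ and is mapped to the key $j\in J$.

On input $G$, fetch the lists of its tuples and sort them. Run the reducers that occur, and translate their reports back through the $f_v^{-1}$.

**Lemma 3.1.** *Let $G$ be $u$-small, and let $\mathcal A$ have cost $(W,D)$ on $u$-skew-free databases. Then Sample makes no false report, and its expected time is*
$$\tilde O\bigl(|G|+W/u_V+D\cdot\mathrm{out}(G)\bigr).$$

*Proof.* A combination of values on $K\subseteq e$ occurs in at most $|R_e|\,u_{e\setminus K}\le m_e/u_K$ tuples of $\hat G$, so $\hat G$ is $u$-skew-free. Its instances are exactly the lifts of the instances of $G$. This gives the first claim, and also $\mathrm{out}(\hat G)=u_V\,\mathrm{out}(G)$.

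Let $H$ be the retained part of $\hat G$. Since $H$ is independent of $\sigma$, the expected work of $\mathcal A$ on $H$ is at most $W+Du_V\,\mathrm{out}(G)$. Sample pays for the input and the time of each reducer with probability $1/u_V$. Apart from sorting, its only other expense is one lookup per tuple of $G$. ∎

## 4 Algorithms with a Fixed Assignment

Given the table $\sigma$, let the *region* $A_{j,e}\subseteq[N]^e$ be the set of potential tuples of $R_e$ that are mapped to key $j$. On uniformly random relations with $m_e$ tuples, reducer $j$ expects
$$q_j=\sum_e m_e\,|A_{j,e}|/N^{|e|}$$
tuples. Following [1], we take $q(\sigma)=\max_jq_j$ as the *average reducer size* and $C(\sigma)=\sum_jq_j$ as the *communication*.

**Definition 4.1.** An algorithm has a *fixed assignment* if every table specifies a partition of $[N]^V$ into sets $P_j$ with two properties.

1. If $x\in P_j$, then $x_e\in A_{j,e}$ for all $e$.
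2. Whenever $x\in P_j$ is an instance, reducer $j$ reports it with probability at least $2/3$ over its private bits.

The algorithms of [2, 3] are of this kind. So is every mapping schema of [1] whose reducers evaluate the query on what they receive.

**Theorem 4.1.** *Let $\mathcal A$ be a one-round algorithm for enumeration or detection with a fixed assignment. Suppose $q(\sigma)\le q$ and $C(\sigma)\le C$ for every table, and $\mathcal A$ has cost $(W,D)$ on all databases of size $(m_e)$.*

*Then there is a Shares algorithm for the same task with average reducer size $O(q)$, communication $\tilde O(C)$, and cost $(\tilde O(W+C),\tilde O(D))$ on all such databases. Its shares are chosen when its table is generated.*

### 4.1 Reading the Shares from a Mapping Scheme

**Lemma 4.1.** *From each table $\sigma$ one can compute in polynomial time shares $t=t(\sigma)$ with the following properties.*

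*(a) $\sum_e m_e/t_e\le2^pq(\sigma)$ and $t_V\sum_e m_e/t_e\le(4L)^pC(\sigma)$.*

*(b) Let $u\le t$ coordinatewise, and let $x\in\prod_v[N/u_v]$. With probability at least $\frac12(4L)^{-p}$ over the $f_v$ and $J$, some lift of $x$ lies in a set $P_j$ with $j\in J$.*

*Proof.* We use a simple form of the partition into uniform parts of [5]. Call a nonempty $P\subseteq[N]^V$ *$t$-regular* if the following holds for each $i$: every length-$(i-1)$ prefix of a member of $P$ extends to at least $N/t_i$, and fewer than $2N/t_i$, length-$i$ prefixes of members of $P$.

Every set has a partition with at most one $t$-regular part for each $t$. To obtain it, take $i=p,p-1,\dots,1$ in turn. Split each current part according to the number of extensions, within that part, of the length-$(i-1)$ prefix, rounded down to a power of two. This step keeps together the members of a part that share such a prefix, so it does not disturb the levels already treated.

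Partition every $P_j$ in this way into parts $P_j^t$. There are $L^p$ vectors $t$, so we can choose one with $\sum_j|P_j^t|\ge N^p/L^p$. Each nonempty part satisfies
$$N^p/t_V\le|P_j^t|\le2^pN^p/t_V .$$
Hence the number $k$ of nonempty parts $P_j^t$ is at least $t_V/(2L)^p$.

(a) At most $\prod_{v\notin e}(2N/t_v)$ members of $P_j^t$ have any given restriction to $e$. The projection of a nonempty part to $e$ therefore has at least $N^{|e|}/(2^pt_e)$ members, and it lies in $A_{j,e}$. So $k$ reducers have $q_j\ge2^{-p}\sum_em_e/t_e$, which gives both inequalities.

(b) The lifts of $x$ form a product $U=\prod_vU_v$ of independent uniformly random $u_v$-subsets of $[N]$. Fix a nonempty $P_j^t$, and build a member of $U\cap P_j^t$ one coordinate at a time. At step $i$, the set $U_i$ contains an extension of the current prefix with probability at least
$$1-(1-1/t_i)^{u_i}\ge u_i/(2t_i),$$
because $u_i\le t_i$.

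Let $Z$ be the number of sets $P_j$ that meet $U$. Then
$$\mathbb E Z\ge k\,u_V/(2^pt_V)\ge u_V/(4L)^p.$$
Also $Z\le|U|=u_V$, since the $P_j$ are disjoint. Given $U$, the set $J$ contains one of these $Z$ keys with probability $1-(1-1/u_V)^Z\ge Z/(2u_V)$. Taking expectations proves (b). ∎

### 4.2 Replacing the Scheme by Shares

For $u\le t(\sigma)$, we define a serial algorithm $\mathcal B_u$. It runs $O(L^{p+1})$ copies of Sample$(u,1)$ that share $\sigma$ and are otherwise independent.

By Lemma 4.1(b) and a union bound, with probability at least $1/2$ every $x$ has, in some copy, a lift assigned to a key of $J$. The table generator checks this event, and redraws the copies with the same $\sigma$ until it holds. Then $\mathcal B_u$ is correct on all $u$-small databases.

The redrawing at most doubles expectations. By Lemma 3.1, for every fixed $u$ and every $u$-small $G$,
$$\mathbb E\bigl[\mathbf 1_{u\le t(\sigma)}\cdot\mathrm{time}(\mathcal B_u,G)\bigr]=\tilde O\bigl(|G|+W/u_V+D\cdot\mathrm{out}(G)\bigr).\tag{1}$$

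*Proof of Theorem 4.1.* Draw $\sigma$ and use the shares $t=t(\sigma)$. The bucket of a value of $v$ is given by its leading $\log_2t_v$ bits. The remaining bits name the value within its cell. The bounds on reducer size and communication follow from Lemma 4.1(a).

On skewed data the cells have different sizes, so we must choose a serial algorithm for each. A cell with an empty relation stops. The *profile* of any other cell is the vector $s$ of powers of two such that the cell has at least $s_e$ and fewer than $2s_e$ tuples of $R_e$.

Let $X$ be the set of cells with profile $s$, and suppose it is nonempty. Cells that differ on $e$ hold disjoint parts of $R_e$, so the projection of $X$ to $e$ has at most $m_e/s_e$ members. Its projection to a variable $v$ has at most $t_v$ members. The bound of Atserias, Grohe, and Marx [8], in its dual form, says that any set with such projections satisfies
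$$|X|\le\max\Bigl\{\prod_v z_v:\ 1\le z_v\le t_v\text{ for all }v,\ \ \prod_{v\in e}z_v\le m_e/s_e\text{ for all }e\Bigr\}.$$
Rounding down to powers of two gives shares $u=u(t,s)\le t$ with
$$s_e\le m_e/u_e\quad\text{for all }e,\qquad |X|\le2^pu_V .$$

A cell with profile $s$ cuts each relation into two pieces of at most $s_e$ tuples. It runs $\mathcal B_u$ on each of the $2^\ell$ combinations of pieces and removes duplicate outputs. These databases are $u$-small, and each instance belongs to exactly one combination in one cell. So the algorithm is correct.

To bound the expected work, fix $s$ and a vector $t$ that equals $t(\sigma)$ for some $\sigma$. The cells and $u$ are then determined by the input, and $t(\sigma)=t$ implies $u\le t(\sigma)$. Sum (1) over the combinations in the cells of $X$.

- The terms for input size total $\tilde O(C)$.
- The terms $W/u_V$ total $\tilde O(W)$, since $|X|\le2^pu_V$.
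- The terms for output total $\tilde O(D\cdot\mathrm{out}(G))$.

There are only $\tilde O(1)$ pairs $(t,s)$, so the theorem follows. ∎

## 5 Algorithms with Arbitrary Reducers

We now drop the fixed assignment. Fix shares $t$ and sizes such that each $s_e=m_e/t_e$ is a positive integer.

**Definition 5.1.** A one-round algorithm is *balanced* if there is a $\Lambda=\tilde O(1)$, $\Lambda\ge1$, such that on each $t$-skew-free database, with probability $1-o(1)$, every reducer receives at most $\Lambda s_e$ tuples of each $R_e$. The $o(1)$ term is uniform over databases.

**Theorem 5.1.** *The following hold for both enumeration and detection.*

*(a) Let $N\ge m^3$. A balanced algorithm that is correct and has cost $(W,D)$ on $t$-skew-free databases yields a serial algorithm with cost $(\tilde O(W/t_V),\tilde O(D))$ on all databases of size $(s_e)$.*

*(b) A serial algorithm with cost $(T,D)$ on all databases of size $(s_e)$, where $T\ge\sum_es_e$, yields a balanced Shares algorithm with cost $(\tilde O(t_VT),\tilde O(D))$ on $t$-skew-free databases.*

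### 5.1 Each Reducer Sees Few Lifts

**Lemma 5.1.** *Let $\mathcal A$ be balanced, let $N\ge m^3$, and take lifts with respect to $t$. There is a $\rho=\tilde O(1)$ such that for each fixed potential tuple $a$ of $R_e$, with probability $1-o(1)$ over $\sigma$ and the $f_v$, no region $A_{j,e}$ contains more than $\rho$ lifts of $a$.*

*Proof.* The proof involves $O(m)$ random names. Since $N\ge m^3$, we may treat them as independent and uniform, at an additive cost of $o(1)$ in probability. Let $U_v$ be the list of the $t_v$ names of the copies of $a_v$, and let $U_K=\prod_{v\in K}U_v$.

For $K\subsetneq e$ and $y\in U_K$, call the pair $(j,y)$ *dense* if $(y,z)\in A_{j,e}$ for more than a $4\Lambda/t_{e\setminus K}$ fraction of all $z\in[N]^{e\setminus K}$. We first show that dense pairs are unlikely to exist.

Fix $K$. Draw $M=m_e/t_K$ independent uniform tuples $z_1,\dots,z_M\in[N]^{e\setminus K}$. Consider the database with
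$$R_e=U_K\times\{z_1,\dots,z_M\}$$
and all other relations empty. It is independent of $\sigma$. If no two names coincide, it is also $t$-skew-free:

- A combination of values on $K'\subseteq K$ occurs at most $t_{K\setminus K'}M=m_e/t_{K'}$ times.
- A combination on any other $K'\subseteq e$ determines the index of $z_i$, so it occurs at most $t_{K\setminus K'}\le t_e/t_{K'}\le m_e/t_{K'}$ times.

Suppose $\sigma$ and $U_K$ have a dense pair $(j,y)$. The number of $i$ with $(y,z_i)\in A_{j,e}$ is binomial with mean $\mu>4\Lambda s_e\ge4$. By Chebyshev's inequality, it is at most $\mu/4$ with probability at most $16/(9\mu)<1/2$. So with probability at least $1/2$ it exceeds $\Lambda s_e$. Since $\mathcal A$ is balanced, a dense pair exists with probability only $o(1)$.

Now view a lift of $a$ as the set $\{(v,i_v):v\in e\}$ of its indices. The sunflower lemma [14] says that any family of more than $p!\,r^p$ distinct sets of a common size at most $p$ contains $r$ sets whose pairwise intersections are all equal. For lifts, with $r\ge2$, such a sunflower has fixed indices on some $K\subsetneq e$ and $r$ pairwise disjoint index tuples on $e\setminus K$.

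Fix $j$, $K$, and the indices on $K$. Condition on $\sigma$ and on the corresponding names $y$, and suppose $(j,y)$ is not dense. Disjoint index tuples have independent names. So $A_{j,e}$ contains such a sunflower with probability at most
$$\frac{(t_{e\setminus K})^r}{r!}\Bigl(\frac{4\Lambda}{t_{e\setminus K}}\Bigr)^r\le\Bigl(\frac{12\Lambda}{r}\Bigr)^r\le2^{-r}\qquad\text{for }r\ge24\Lambda .$$
There are polynomially many choices of $j$, $K$, and indices on $K$. A union bound with $r=O(\Lambda+\log m)$ proves the lemma with $\rho=p!\,r^p$. ∎

### 5.2 From One Round to a Serial Algorithm

*Proof of Theorem 5.1(a).* Let $G$ have size $(s_e)$. Since $N/t_v\ge m^2$, we can rename its values by sorting so that it is $t$-small. We use Sample$(t,\pi)$ with $\pi=1/(2\ell\rho)$.

Fix an instance $x$ of $G$. For detection, assume for now that $x$ is the only instance. Let $H$ be the retained part of $\hat G$. Let $X$ be the set of all lifts of the $\ell$ tuples $x_e$, each tagged with its relation. For each lift $y$ of $x$, specified by its indices, define
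$$H_y=(H\setminus X)\cup\{y_e:e\text{ a subgoal}\}.$$
We compare the runs of $\mathcal A$ on $H$ and on the $H_y$, using the same table and the same private bits for each key.

The database $H_y$ is $t$-skew-free and is independent of the randomness of $\mathcal A$. The only lift of $x$ that is an instance of $H_y$ is $y$. In the case of detection, $y$ is therefore its only instance. So with probability at least $2/3$, some reducer reports $y$ on input $H_y$. Let $j(y)$ be the first such reducer.

This reducer has received all $\ell$ tuples $y_e$. Otherwise it would make the same report, falsely, on the database consisting of just the tuples it received.

By Lemma 5.1, for large $m$ the following event has probability at least $1/2$: the reducer $j(y)$ exists, and its regions contain at most $\ell\rho$ members of $X$. This event and the identity of $j(y)$ do not depend on which members of $X$ are retained. Condition on all the other random choices, and suppose the event holds. With probability at least
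$$\pi^\ell(1-\pi)^{\ell\rho}\ge\pi^\ell/2,$$
the retained members of $X$ in the regions of $j(y)$ are exactly the tuples $y_e$. In that case call $y$ *live*.

If $y$ is live, then $j(y)$ has the same input from $H$ as from $H_y$, so it makes the same report. Distinct live lifts have distinct reducers, because the members of $X$ in the input of $j(y)$ determine $y$. The number $Z$ of live lifts satisfies
$$Z\le t_V,\qquad \mathbb EZ\ge\pi^\ell t_V/4.\tag{2}$$
The set $J$ is independent of these choices. It therefore contains the reducer of a live lift with probability at least $\mathbb EZ/(2t_V)\ge\pi^\ell/8$. Hence $\tilde O(1)$ independent repetitions report $x$ with probability at least $2/3$.

For detection with several instances, we precede each repetition by isolation in the manner of [22]. For each variable $v$, choose $k_v$ uniformly from $\{1,\dots,L\}$ and keep each value of $v$ with probability $2^{-k_v}$. Delete the tuples that use a discarded value.

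Suppose exactly one length-$(i-1)$ prefix of an instance survives, and that it has $c$ extensions. With probability at least $1/L$ we have $1/(4c)<2^{-k_i}\le1/(2c)$. Exactly one extension then survives with probability at least $1/8$. So a unique instance remains with probability at least $(8L)^{-p}$, and $\tilde O(1)$ repetitions still suffice.

By Lemma 3.1, the expected time is $\tilde O(\sum_es_e+W/t_V+D\cdot\mathrm{out}(G))$. It remains to absorb the first term. Apply (2) to a database consisting of a single instance. It shows that the lifts of any one tuple of $R_e$ generate at least $\pi^\ell t_V/4$ key-tuple pairs in expectation. Now blow up a database with $s_e$ tuples in $R_e$ and none elsewhere. Since $\ell\ge2$, it has no instance, so $W\ge s_e\pi^\ell t_V/4$. Thus $s_e=\tilde O(W/t_V)$. ∎

### 5.3 From a Serial Algorithm to One Round

This direction is the conversion of [2] combined with the load analysis of [10]. We include the short proof.

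*Proof of Theorem 5.1(b).* Use independent random functions $h_v$. Fix $e$ and reveal the functions of its variables one at a time. We claim that the following holds with high probability, for a large constant $c$. After the variables in $F$ are revealed, for every $K\subseteq e\setminus F$, each choice of buckets on $F$ and values on $K$ is matched by at most
$$(c\log m)^{|F|}\,m_e/(t_Ft_K)$$
tuples.

For $F=\emptyset$, this is skew-freeness. When the next variable $v$ is revealed, each count is a sum of independent terms, one for each value of $v$. Each term, and the mean of the sum, is at most $B=(c\log m)^{|F|}m_e/(t_Ft_Kt_v)$. By the Chernoff bound, the sum exceeds $cB\log m$ with probability $m^{-\Omega(c)}$. There are polynomially many counts, so the claim fails with probability at most $m^{-\ell}$. The case $F=e$ shows that the algorithm is balanced.

Each reducer cuts its relations into pieces of at most $s_e$ tuples and runs the serial algorithm on every combination of pieces. There are $\tilde O(1)$ combinations if the claim holds, and at most $m^\ell$ in any case. So the expected number of calls is $\tilde O(t_V)$. Each instance belongs to one call, and the communication is at most $t_V\sum_es_e\le t_VT$. ∎

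**Example 5.1.** Take a labeled sample graph with relations of size $m$, and add for each node a unary relation listing its $n$ admissible values. Let all shares be $b$. Suppose the optimal serial cost is $n^\alpha m^\beta$, up to polylogarithmic factors, over the relevant range of sizes. Then the optimal balanced cost is $b^{p-\alpha-2\beta}n^\alpha m^\beta$, up to such factors. The overhead computed in [2] for one mapping scheme cannot be avoided by any balanced algorithm.

## 6 Convertible Sample Graphs

Let $S$ be connected with $p\ge3$ nodes, and fix one of the two tasks. Let every relation have size $m$, and let $N$ be the least power of two that is at least $m^3$. In the labeled problem, degrees are measured separately in each relation. In the *unlabeled* problem, the input is one graph with at most $m$ edges, and the instances are its subgraphs isomorphic to $S$.

An algorithm has *exponent* $c\ge1$ if its cost is $(\tilde O(m^c),D)$, where $D=\tilde O(1)$ for enumeration and $D=0$ for detection. Let $\beta$ be the infimum of the serial exponents.

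For $0<\gamma<1$, let $w(\gamma)$ be the infimum of the exponents of one-round algorithms for data graphs of degree at most $m^{(1+\gamma)/2}$. We require that on each such graph, with probability $1-o(1)$, all reducers receive $\tilde O(m^\gamma)$ edges. Up to logarithmic factors, this is the largest degree that equal shares $m^{(1-\gamma)/2}$ can handle at that reducer size.

### 6.1 The Optimal Exponent

A graph is a *core* if every homomorphism from it to itself is an automorphism. Cliques and odd cycles are cores.

**Theorem 6.1.** *If $S$ is labeled, or is an unlabeled core, then*
$$w(\gamma)=(1-\gamma)\frac p2+\gamma\beta .$$

*Proof.* First let $S$ be labeled. Give every node the share $b$, the largest power of two not exceeding $m^{(1-\gamma)/2}$.

For the upper bound, put $s=\lceil4m^\gamma\rceil$. Then $b^2s\ge m$ and $bs\ge m^{(1+\gamma)/2}$, so every allowed input is skew-free for the sizes $b^2s$. Theorem 5.1(b) turns a serial exponent $c$ into the one-round exponent $(1-\gamma)p/2+\gamma c$.

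For the lower bound, let $s$ be given and put $m=\lceil s^{1/\gamma}\rceil$. Every database that is skew-free for the sizes $b^2s\le m$ has degree at most $bs\le m^{(1+\gamma)/2}$. Also $m^\gamma=O(s)$. So an allowed algorithm with exponent $c$ is balanced, and Theorem 5.1(a) solves size $s$ serially with cost $(\tilde O(m^c/b^p),\tilde O(D))$. Hence $\gamma\beta\le c-(1-\gamma)p/2$.

For a core, we show that the labeled and unlabeled problems have the same exponents. Given a labeled input, rename the value $a$ of variable $v$ to $(v,a)$ and take the union of the relations. The first component maps any copy of $S$ homomorphically to $S$, and hence isomorphically. So the copies are exactly the labeled instances.

Conversely, color the nodes of an unlabeled graph at random with the nodes of $S$ [6]. Put each edge in the relation for its two colors, if there is one. Each copy of $S$ becomes a labeled instance with probability at least $p^{-p}$, and distinct labeled instances are distinct copies. A constant number of colorings suffices.

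Both reductions act on one edge at a time and change the parameters by constant factors. ∎

Thus $w(\gamma)-\beta=(1-\gamma)(p/2-\beta)$. The optimal serial exponent is preserved if and only if $\beta=p/2$.

### 6.2 When the Exponent Cannot Be Preserved

**Lemma 6.1.** *We have $\beta<p/2$ for detection. The same holds for enumeration if $S$ is not a clique.*

*Proof.* We split by degree, as in [7]. By the coloring reduction, it suffices to treat the labeled problem.

Put $\varepsilon=1/(20p)$. A value of a variable is *low* if it occurs as that variable in at most $m^{1/2-\varepsilon}$ tuples, *high* if it does so in more than $\sqrt m$ tuples, and *middle* otherwise. We treat separately each of the $3^p$ ways to prescribe a class for every node of $S$. Call the low and middle nodes *light*. A high node has $O(\sqrt m)$ possible values, and a middle node has $O(m^{1/2+\varepsilon})$.

We use two observations.

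(i) Suppose $V$ is covered by sets, called *bags*, whose pairwise intersections are all the same set, and every edge lies in a bag. If the assignments that satisfy each bag can be listed in time $\tilde O(m^c)$, then sorting them on the common part solves the problem with exponent $\max(c,1)$. This is a case of Yannakakis's algorithm [24].

(ii) Let $Z$ consist of the high nodes and a connected, possibly empty, set of light nodes. If that set is nonempty, suppose one of its nodes has a neighbor in $Z$. Then the satisfying assignments of $Z$ can be listed in time $\tilde O(m^{|Z|/2})$. If there is a light node, start with an edge at such a node, for which there are $m$ choices. Every further node has $O(\sqrt m)$ choices, since it is either high or can be reached from a light node already placed.

There are three cases.

1. *No node is low.* If $S$ has nonadjacent nodes $v,v'$, use the bags $V\setminus\{v\}$ and $V\setminus\{v'\}$. The exponent is $(p-1)(1/2+\varepsilon)<p/2$. If $S$ is a clique and the task is detection, try all values for $p-3$ nodes and test for a triangle by Strassen's algorithm [20]. The exponent is at most $(p-0.19)(1/2+\varepsilon)<p/2$.

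2. *The light nodes form several components.* Use one bag for each component, together with all the high nodes. A one-node component has a high neighbor, since $S$ is connected. By (ii), the exponent is at most $(p-1)/2$.

3. *The light nodes are connected and include a low node $v$.* If $v$ has a single neighbor $v'$, use the bags $\{v,v'\}$ and $V\setminus\{v\}$. Observation (ii) applies to the latter, and the exponent is at most $(p-1)/2$. Otherwise, start with $v$ and two of its neighbors, for which there are at most $m^{3/2-\varepsilon}$ choices, and add the other nodes as in (ii). This lists all instances with exponent $p/2-\varepsilon$. ∎

An algorithm for all data graphs is in particular an algorithm for those of degree at most $m^{(1+\gamma)/2}$. Theorem 6.1 and Lemma 6.1 therefore give the following.

**Theorem 6.2.** *Let $S$ be connected with at least three nodes, and either labeled or a core. Let the task be detection, or enumeration with $S$ not a clique. Then $\delta=p/2-\beta$ is positive. Every one-round algorithm whose reducers receive $\tilde O(m^\gamma)$ edges with probability $1-o(1)$ on every input, $0<\gamma<1$, has exponent at least $\beta+(1-\gamma)\delta$.*

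**Example 6.1.** For triangle detection, $\beta\le1.41$ [7, 13]. So the one-round exponent exceeds the optimal serial exponent by at least $0.09(1-\gamma)$. Any improvement in serial triangle detection increases this gap.

### 6.3 Reducers That Are Small Only on Average

Theorem 6.2 requires small reducers on every input. With a fixed assignment, a weaker bound holds even if the reducers are small only on random data.

**Theorem 6.3.** *Let $S$ be labeled, with vertex cover number $\tau$, and let $0<\gamma<1$. An algorithm for all inputs of size $m$ that has a fixed assignment and satisfies $q(\sigma)\le m^\gamma$ for every table has exponent at least $(1-\gamma)\tau/2+\gamma\beta$.*

*Proof.* Let $b$ be the largest power of two with $b^2\le m^{1-\gamma}/2^p$. By Lemma 4.1(a), $t_e\ge b^2$ for every edge $e$. So the nodes with $t_v\ge b$ form a vertex cover. Put $u_v=b$ on these nodes and $u_v=1$ elsewhere.

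After renaming, every database of size $m^\gamma$ is $u$-small, and we run $\mathcal B_u$ on it. Summing (1) over the at most $2^p$ covers, the expected time is $\tilde O(m^\gamma+W/b^\tau+D\cdot\mathrm{out}(G))$.

The first term can be absorbed. Since $t_V/t_e\ge b^{\tau-2}$, Lemma 4.1(a) gives $C(\sigma)\ge b^\tau m^\gamma/(4L)^p$. Databases with one random relation and all others empty have no instances, so $\mathbb E\,C(\sigma)\le\ell W$. Thus $m^\gamma=\tilde O(W/b^\tau)$. Taking $m=\lceil s^{1/\gamma}\rceil$ for serial size $s$ gives the claim. ∎

For detecting cycles we have $\beta<2$ [7]. So this bound exceeds $\beta$ for every cycle of length at least seven.

## 7 Counting with Cancellation

So far, each report has been valid on its own. We now consider exact counting, where each reducer outputs an integer and only the sum must be correct.

We use the labeled triangle query with values in $[n]$, where $n$ is a power of two. The count is $\operatorname{tr}(XYZ)$ for three $0/1$ matrices. For an unlabeled graph, take $X=Y$ to be the upper triangle of the adjacency matrix and $Z$ to be its transpose.

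### 7.1 The Algorithm

We use the idea of Pan's trilinear aggregation [19]: add several problems, multiply once, and subtract the cross terms. Indexing the problems by partitions of a set of coordinates is in the spirit of [12, 13]. The additional requirement here is that every term be computed from few input entries.

**Theorem 7.1.** *Suppose triangles in $n$-node graphs can be counted serially in time $O(n^\theta)$, where $2<\theta\le3$. For $q\le n^{1/20}$, there is a one-round algorithm whose reducers receive $O(q)$ edges each and output integers that sum to the count. Its work is $\tilde O(n^3/q^{1/\theta})$.*

*Proof.* Choose powers of two $s$ and $h$ with $s^\theta=\Theta(q)$ and $r=h^3=\Theta(s^{\theta-2})$. Write $n=hs2^k$, so that $k\ge0.95\log_2n-O(1)$. Cutting each index range into $h$ parts gives
$$\operatorname{tr}(XYZ)=\sum_{a=1}^r\operatorname{tr}(X_aY_aZ_a),$$
where each matrix on the right is a $2^k\times2^k$ array of $s\times s$ blocks.

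For each $a$, choose an independent random partition of $[3k]$ into $k$-sets $I_a,J_a,K_a$. For $a\ne b$, each of $K_a\cap I_b$ and $I_a\cap J_b$ has expected size $k/3$. By Hoeffding's bound for sampling without replacement, each has size below $k/6$ with probability at most $\exp(-k/18)=O(n^{-0.07})$. Since $r^2=O(q^{2/3})=O(n^{1/30})$, we can fix partitions for which all these intersections have size at least $k/6$. For large $n$, this is at least $d=\lceil\log_2q\rceil$.

For $x\in\{0,1\}^{3k}$, let $X_a(x)$, $Y_a(x)$, and $Z_a(x)$ be the blocks in positions $(x_{I_a},x_{J_a})$, $(x_{J_a},x_{K_a})$, and $(x_{K_a},x_{I_a})$, respectively. Put
$$T_{abc}=\sum_x\operatorname{tr}\bigl(X_a(x)Y_b(x)Z_c(x)\bigr).$$
The count is $\sum_aT_{aaa}$. We use two kinds of reducers.

*Main reducers.* The reducer for $x$ receives its $3r$ blocks, which have $O(rs^2)=O(q)$ entries. It outputs
$$\operatorname{tr}\Bigl(\sum_aX_a(x)\cdot\sum_bY_b(x)\cdot\sum_cZ_c(x)\Bigr).$$
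Writing the entries in binary reduces this trace to $\tilde O(1)$ triangle counts on $3s$ nodes, so the time is $\tilde O(q)$. There are $n^3/(rs^3)$ main reducers, and their total work is $\tilde O(n^3/s)$. Their outputs sum to $\sum_{a,b,c}T_{abc}$.

*Correcting reducers.* We must subtract each $T_{abc}$ with $a\ne b$ or $b\ne c$. Suppose $a\ne b$. Choose $d$-sets $P\subseteq K_a\cap I_b$ and $Q\subseteq J_c\setminus P$. Then $X_a(x)$ and $Y_b(x)$ do not depend on $x_P$, and $Z_c(x)$ does not depend on $x_Q$.

Fix the coordinates of $x$ outside $P\cup Q$, and fix $i,j,l\in[s]$. The corresponding $4^d$ terms of $T_{abc}$ sum to
$$\Bigl(\sum_{x_Q}X_a(x)_{ij}\,Y_b(x)_{jl}\Bigr)\Bigl(\sum_{x_P}Z_c(x)_{li}\Bigr).$$
One reducer outputs the negative of this number, using $O(2^d)=O(q)$ entries and $\tilde O(q)$ time. If $a=b\ne c$, do the same with $P\subseteq I_b\cap J_c$ and $Q\subseteq K_a\setminus P$, grouping $Y_b$ with $Z_c$.

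Each triple $(a,b,c)$ needs $n^3/(r4^d)$ correcting reducers. Their total work over all triples is
$$\tilde O(r^2n^3/q)=\tilde O(n^3s^{\theta-4})\le\tilde O(n^3/s).$$
Since $s=\Theta(q^{1/\theta})$, the theorem follows. ∎

Equal shares with the same serial algorithm give work $n^3/q^{(3-\theta)/2}$. The new exponent of $q$ is larger by $(\theta-1)(\theta-2)/(2\theta)$. For example, $\theta=2.38$ [13] gives $0.42$ in place of $0.31$.

### 7.2 Comparison with Arbitrary Shares

If the serial algorithm is optimal, then unequal shares cannot close the gap either.

**Theorem 7.2.** *Suppose $2<\theta<3$, and every serial counting algorithm needs time $n^{\theta-o(1)}$ for all large $n$. Let $q=n^\gamma$ for a constant $\gamma>0$. Consider a Shares algorithm that splits each variable's values into fixed buckets of equal size, and whose reducers receive $O(q)$ edges and count the triangles of their cells. Its worst-case work is at least $n^3/q^{(3-\theta)/(4-\theta)+o(1)}$.*

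*Proof.* Let a cell have sides $n_1\le n_2\le n_3$. There are $k=n^3/(n_1n_2n_3)$ cells. Complete relations show that $n_2n_3=O(q)$ and that the work satisfies $W\ge kn_2n_3=n^3/n_1$. We are done if $n_1\le q^{(3-\theta)/(4-\theta)}$. Otherwise,
$$n^{\Omega(1)}\le n_3=O(q^{1/(4-\theta)}).$$

An input of the shape of a cell can be placed in all cells at once. Running one random reducer therefore counts its triangles in expected time $\tilde O(W/k)$. An input with $n_3$ values per variable splits into $n_3^3/(n_1n_2n_3)$ inputs of that shape. Hence $n_3^{\theta-o(1)}\le\tilde O(Wn_3^3/n^3)$, and the bound on $n_3$ gives the claim. ∎

We have $1/\theta>(3-\theta)/(4-\theta)$ because $(\theta-2)^2>0$. So if the serial complexity of counting is $n^{\theta\pm o(1)}$ with $\theta>2$, the analog of Theorem 4.1 fails for counting algorithms that use cancellation.

## 8 Conclusions and Open Problems

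For detection and enumeration, hashing values into buckets and running a serial algorithm on each cell is optimal in work, up to polylogarithmic factors. This holds among algorithms with a fixed assignment and among balanced algorithms. The proofs need no knowledge of the serial complexity, and they show that one round with small reducers is usually polynomially more expensive than serial computation. The restrictions in our theorems leave several questions.

- Does Theorem 4.1 hold without a fixed assignment? Our proof for arbitrary reducers needs balance.

- What is the exact exponent when reducers must be small on data graphs of unrestricted degree? Theorem 6.2 gives only a lower bound there.

- What happens for unlabeled sample graphs that are not cores? For even cycles, the blow-up creates instances that do not come from instances of the original graph.

- Can the table be removed from the extracted serial algorithm, and can mappers be allowed to see many tuples?

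- What is the optimal one-round work for counting?
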